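# Online Failure-Aware Placement with Doubly Logarithmic Capacity Augmentation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cluster scheduler must place a stream of parallel jobs, each with its own task size and availability target, without knowing which jobs come next. Korupolu and Rajaraman studied failure-aware placement of one job, and asked about online job sequences and about migration as jobs leave. We address both questions for every adversarial or probabilistic failure model, allowing overlapping domains and arbitrary correlations.

Suppose that an offline scheduler could meet the targets of the active jobs at all times. Let N be a known bound on the number of tasks per job, and let Δ be the ratio of the largest to the smallest machine capacity. For fixed ε > 0, we give deterministic online algorithms that exceed capacities by a factor O(log log NΔ), independent of the number of machines. One relaxes each job's bound on failed tasks by a factor 3 + ε. The other starts spare tasks and meets every target, provided that no job tolerates the loss of more than a 1/2 − ε fraction of its tasks. Jobs move only upon departures, and the volume moved is at most twice the volume that has departed. The running time is polynomial given an oracle for the single-job problem.

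The bound is tight for randomized algorithms without migration, even on hierarchies of at most two levels. The fraction 1/2 is also sharp: with overlapping domains and tolerance 1/2 + ε, the factor needed is $2^{\Omega(\sqrt{\log\log N})}$.

## 1. Introduction

Reliability is a shared resource in a data center. A job can protect itself by occupying dependable machines, or by spreading over many racks and power units. Either choice uses capacity that a later job may need more urgently. Jobs also disagree about which machines are good. A small job may prefer a few dependable machines in a weak rack, while a large job with a stricter target may prefer many weak machines in a dependable rack.

Korupolu and Rajaraman [12] formalized failure-aware placement for a single job of identical tasks, and gave approximation algorithms under adversarial and probabilistic failures. They closed by proposing two extensions: online sequences of jobs of different sizes, and migration as jobs finish. These are the conditions under which a real scheduler works.

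The online problem looks like load balancing in which each job has a complicated set of allowed placements. For general load balancing on n machines the best competitive ratio is Θ(log n) [1, 4]. We show that availability targets are much easier to handle than general constraints. After a constant-factor relaxation, the cost of being online does not depend on n, and grows only doubly logarithmically with the job size and the spread of capacities. The reason is that all jobs face the same failures, so their requirements fall into few nested chains. No other structure in the failures is needed.

### 1.1 Problem Setup

The machines are the leaves of a *capacity tree*. We identify a node v with the set of machines below it. Node v has capacity $C_v$, which is at least the capacity of each child. We scale so that machine capacities lie in [1, Δ].

For a nonnegative vector y indexed by machines, write $y(U)=\sum_{i\in U}y(i)$, and let |y| be the sum of all entries. We call y *ρ-bounded* if $y(v)\le\rho C_v$ for every node v. A *placement* is a nonnegative integer vector P, giving the number of tasks on each machine. Logarithms are base 2.

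**Definition 1.** (FAILURE MODEL) *A failure model is a sequence of nonnegative functions $\mathrm{loss}_1\ge\mathrm{loss}_2\ge\dots\ge\mathrm{loss}_B$ on placements, indexed by service levels. Each is nondecreasing in P, and satisfies $\mathrm{loss}_\ell(kP)\le k\cdot\mathrm{loss}_\ell(P)$ for all positive integers k.*

There are two main examples.

- **Adversarial failures.** Failure domains are arbitrary sets of machines with positive integer weights. A level is a budget W. The loss is the largest number of tasks covered by domains of total weight at most W.
- **Probabilistic failures.** The set of failed machines has an arbitrary distribution. A level is a probability δ, given to a fixed number of bits. The loss is the least F such that more than F tasks fail with probability at most δ.

The integral models of [12] are the cases in which the domains are the nodes of the capacity tree and, in the probabilistic case, fail independently. We say that $|P|-\mathrm{loss}_\ell(P)$ tasks *survive* at level ℓ. In the examples, this many tasks survive every attack of weight at most W, or survive with probability at least 1 − δ.

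### 1.2 Overview of results and techniques

**Definition 2.** (ONLINE PLACEMENT) *In* ONLINEFAP, *jobs arrive and depart. Job j has $N_j\le N$ tasks of size $s_j$, a level $\ell_j$, and an integer failure bound $F_j\le N_j$. Its volume is $s_jN_j$. A placement P is valid for j if $|P|=N_j$ and $\mathrm{loss}_{\ell_j}(P)\le F_j$. The sequence is feasible if, at every time, the active jobs have valid placements $P_j^*$ whose load $\sum_j s_jP_j^*$ is 1-bounded.*

The algorithm knows the capacities, the failure model and N in advance. It has *augmentation* ρ if its load is always ρ-bounded on feasible sequences. The offline placements $P_j^*$ may change arbitrarily over time.

**Online algorithms.** Our main result is the following.

**Theorem 1.** *Fix ε ∈ (0, 1/3]. For every failure model, each of the following guarantees is achieved by a deterministic algorithm for* ONLINEFAP *with augmentation O(log log(4NΔ)).*

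*(a) Each job j gets exactly $N_j$ tasks, with loss at most $(3+\varepsilon)F_j$ at level $\ell_j$.*

*(b) If all jobs have $F_j\le(1/2-\varepsilon)N_j$, then each job j gets $O(N_j/\varepsilon)$ tasks, of which at least $N_j$ survive at level $\ell_j$.*

*Jobs are moved only when a job departs. The total volume moved is at most twice the total volume that has departed. (Section 4)*

The hidden constant depends only on ε. In part (b) the spare tasks count toward the load, and the job's target of $N_j-F_j$ survivors is met with no change to W or δ.

The algorithms access the failure model only through the single-job problem, so approximation algorithms for that problem carry over.

**Theorem 2.** *The algorithms of Theorem 1 run in polynomial time given an oracle for the single-job problem. If the oracle relaxes the failure bound by a factor α, then (a) and (b) hold with $\alpha F_j$ in place of $F_j$. In the models of [12], time polynomial in the input size and N suffices for:*

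1. *adversarial failures on a single level, with α = 1 + ε;*
2. *adversarial failures on hierarchies of any depth, with α = 3;*
3. *independent failures on a constant number L of levels, with α = L + ε and each δ replaced by δ + ε. (Section 4)*

**Lower bounds.** Call an algorithm *β-protective* if at least $\beta N_j$ tasks of each job j survive at level $\ell_j$. It may start any number of tasks. For a randomized algorithm we measure the expected augmentation on a fixed sequence.

**Theorem 3.** *Fix β, φ ∈ (0, 1). On sequences without departures in which $F_j\le\varphi N_j$, every randomized β-protective algorithm without migration needs augmentation*

1. *Ω(log log N) on two-level hierarchies with unit machines and unit tasks;*
2. *Ω(log log Δ) on a single level with N = 1.*

*Both bounds hold for adversarial failures and for independent probabilistic failures. (Section 2)*

So the augmentation in both parts of Theorem 1 is optimal up to a constant factor. It stays optimal if 3 + ε is replaced by any larger constant. The next theorem shows that the restriction in part (b) is necessary for general failure models.

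**Theorem 4.** *Fix β ∈ (0, 1) and ε ∈ (0, 1/2). There are adversarial models with overlapping domains, unit machines and unit tasks in which every randomized β-protective algorithm without migration needs augmentation $2^{\Omega(\sqrt{\log\log N})}$. The sequences have no departures and satisfy $F_j\le(1/2+\varepsilon)N_j$. (Section 2)*

This exceeds every fixed power of log log N. Taking β and ε small also shows that the factor 3 + ε in part (a) cannot be replaced by a constant below 2.

**Packing with few chains.** We derive Theorem 1 from a result that does not mention failures.

**Definition 3.** (CHAIN PACKING) *In* CHAINPACK, *T chains are known in advance. Chain c has a task count $N_c$, a size bound $s_c$, and families of placements $\mathcal S_{c,1}\subseteq\dots\subseteq\mathcal S_{c,B}$. Each family is closed under deleting tasks, and $s_cP$ is 1-bounded for each member P.*

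*Requests arrive and depart. A request (c, ℓ, s) has size $s\le s_c$ and volume $sN_c$. The sequence is feasible if, at every time, each active request has a placement $P^*\in\mathcal S_{c,\ell}$ with $|P^*|=N_c$, such that the sum of the loads $sP^*$ is 1-bounded.*

**Theorem 5.** *For γ ∈ (0, 1/2), a deterministic algorithm gives each request of a feasible sequence a placement in $\mathcal S_{c,\ell}$ with between $(1/2-\gamma)N_c$ and $N_c$ tasks. Its augmentation is $O(\gamma^{-1}\log(T/\gamma))$. It moves requests only upon departures, and the volume moved is at most the volume that has departed. (Section 3)*

We call the algorithm *Reserve-or-Confine*. Before any request arrives, it tries to reserve volume σ for each chain and each scale σ, using placements of half the tasks. A successful attempt gives the chain private space. A failed attempt exposes a region of capacity O(Tσ) that contains more than half of every complete placement.

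At the scale where success turns into failure, a request has both a region and a reserve, and their sizes differ by only a factor O(T). Greedy packing in O(log T) copies of the regions leaves over a volume small enough for the reserves. The fraction 1/2 balances the two outcomes.

Section 1.3 discusses earlier work. Section 2 proves the lower bounds, Section 3 proves Theorem 5, and Section 4 applies it to ONLINEFAP. Section 5 lists open problems.

### 1.3 Related work

**Placement under failures.** The closest work is [12], from which we take the problem. Bodík et al. [6] evaluate heuristics for fault-tolerant placement of many services. Mills, Chandrasekaran and Mittal [15] study offline replica placement in failure trees. Storage allocation for one object under independent failures is treated in [7, 14]. We know of no earlier competitive analysis of failure-aware placement.

**Online load balancing.** Azar, Naor and Rom [4] proved the Θ(log n) bound for jobs restricted to sets of eligible machines. We use their halving adversary, and their argument that greedy packing shrinks the remaining volume geometrically. The exponential potential of Aspnes et al. [1] can be applied to ONLINEFAP without departures. It gives valid placements with augmentation O(log n), given an oracle for a cheapest valid placement. When NΔ is polynomial in n, our bound is exponentially smaller, at the price of the relaxations in Theorem 1.

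Bar-Noy, Freund and Naor [5] obtain constant ratios when the eligible sets form one chain. Theorem 5 interpolates between their result and that of [4]; see Section 4.3. Eliáš et al. [8] obtain ratios that depend logarithmically on the size of a known class of candidate inputs. In our setting only the possible requests are known, and they can be combined in exponentially many ways.

**Migration.** With departures and no migration, restricted assignment has an Ω(√n) lower bound [3]. Migration restores logarithmic bounds [2, 16], and our lazy rebuilding is in the spirit of those papers. Gupta, Kumar and Stein [10] and Krishnaswamy, Li and Suriyanarayana [13] reach doubly logarithmic ratios by reassigning jobs upon arrivals. Our algorithms never do so.

## 2. Lower bounds for online placement

All three constructions use the adversary of [4]. Take $m=2^D$ disjoint groups of machines, numbered 1, …, m, each of total capacity q. Only the machine capacities are binding. Let $I_0$ be the interval of all groups, and let $I_{k+1}$ be the left or right half of $I_k$, chosen uniformly at random. In phase k = 0, …, D − 1 we release jobs that depend only on $I_k$.

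**Lemma 1.** *Let λ ∈ (0, 1]. Suppose that in every run whose final load is D-bounded, each phase k puts load at least $\lambda q|I_k|$ on the groups of $I_k$. Then the expected augmentation on some fixed sequence is at least λD/2.*

PROOF. Let p be the probability that the final load is not D-bounded. The expected augmentation is at least pD.

Let $Y_k$ be the load put on $I_k$ in phase k, divided by $q|I_k|$. Given everything up to the end of phase k, the single group $I_D$ is uniform in $I_k$. So its expected load, divided by q, is at least $\sum_k E[Y_k]\ge(1-p)\lambda D$. The larger of the two bounds is at least λD/2, and averaging gives a fixed sequence. □

### 2.1 Lower bounds for hierarchies

**Proof of Theorem 3:** We begin with adversarial failures.

*Part 1.* Assume that 1/φ is an integer, and let μ = 4Dm/φ. Each group is a rack of $q=8^m\mu^m/\varphi$ unit machines. Put $W_c=8^c\mu^m$. Rack c has weight $2W_c$, and each of its machines has weight $\mu^{m-c}$. Thus later racks are stronger but have weaker machines.

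In a phase with interval I = [a, b], release identical jobs of total volume q|I|/2. Each has budget $W_a$, failure bound $F=8^a\mu^b$, and F/φ unit tasks.

Offline, the jobs of phase k fill $I_k\setminus I_{k+1}$ with one task per machine. The adversary cannot afford any of these racks, and can afford at most $W_a/\mu^{m-b}=F$ of their machines. The sets $I_k\setminus I_{k+1}$ are disjoint, so the sequence is feasible.

Online, half of the budget destroys all racks before a, since $\sum_{c<a}2W_c\le 2W_a/7$. The other half destroys any μF/2 machines in racks after b. Hence a job that gets at most μF/2 tasks must have at least βF/φ of them in I.

If half of the jobs in a phase get more than μF/2 tasks, their load exceeds

$$\frac{q|I|}{4}\cdot\frac{\mu\varphi}{2}\ \ge\ qDm,$$

so the load is not D-bounded. Otherwise the phase puts load at least βq|I|/4 on I. Lemma 1 gives augmentation Ω(D). Jobs have at most $q=2^{O(m\log m)}$ tasks, so we can take D = Ω(log log N).

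*Part 2.* Let μ = D + 1. Group c has $\mu^c$ machines of capacity $\mu^{m-c}$, so $q=\mu^m$. The weight of each machine in group c is one more than the total weight of all earlier groups.

For I = [a, b], release one-task jobs of size $\mu^{m-b}$ and total volume q|I|/2. They have F = 0, and their budget is the total weight of the groups before a. Offline, they fill $I_k\setminus I_{k+1}$ exactly, on machines that the adversary cannot afford.

Online, each job needs a task in group a or later. A task in a group after b overloads its machine by a factor greater than D. So Lemma 1 applies with λ = 1/2. Since $\Delta=\mu^{m-1}$, we have D = Ω(log log Δ).

*Independent failures.* Suppose there are ν domains. Let a domain of weight w fail with probability $2^{-2\nu w}$, and replace budget W by $\delta=2^{-\nu(2W+1)}$. Any set of domains of weight at most W fails entirely with probability greater than δ. The failed weight exceeds W with probability at most $2^\nu2^{-2\nu(W+1)}=\delta$. So the two loss functions coincide, and both parts carry over. □

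### 2.2 Jobs that tolerate the loss of a majority

In the next construction, each offline job keeps half of its tasks in the groups and half in an auxiliary area. Against the attacks associated with the current interval, only a tiny part of the auxiliary area is safe. This forces the online algorithm into the groups. The auxiliary area plays a role similar to that of Ruzsa–Szemerédi graphs in lower bounds for matching [9].

We use Hoeffding's inequality [11]: the number of successes in h draws, with or without replacement, deviates from its mean by z or more in a given direction with probability at most $e^{-2z^2/h}$.

**Proof of Theorem 4:** Take an alphabet of A = 200D letters. Fewer than $2^D$ intervals I can occur in a phase. Give each of them a set $S_I$ of A/2 letters, so that any two sets share at most 0.3A letters. Random sets work with positive probability, since a given pair violates the condition with probability at most $e^{-2D}$.

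Choose an even d = O(log D) with

$$e^{-0.04d}\le\varepsilon,\qquad (d+1)e^{-0.02d}\le\frac{\beta}{2D}.$$

**Hot and cold words.** Call a word of length d *I-cold* if exactly d/2 of its letters lie outside $S_I$, and *I-hot* if at most 0.4d do. The number κ of I-cold words does not depend on I and is at least $A^d/(d+1)$. The number of I-hot words is at most $A^de^{-0.02d}\le\beta\kappa/(2D)$.

For $t\in S_I^d$, let X(t, I) be the set of words obtained by replacing exactly d/2 letters of t with letters outside $S_I$. Its size χ does not depend on t or I. These sets have two properties.

(i) All their words are I-cold, and each I-cold word lies in X(t, I) for the same number of words t.

(ii) If J ≠ I and $t\in S_I^d\cap S_J^d$, then at least a 1 − ε fraction of X(t, I) is J-hot.

Property (i) holds by symmetry. For (ii), the complements of $S_I$ and $S_J$ also share at most 0.3A letters. In a random word of X(t, I), each of the d/2 new letters therefore lies outside $S_J$ independently with probability at most 0.6. Hoeffding's inequality bounds the fraction of words that are not J-hot by $e^{-0.04d}$.

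**Machines.** Each group has q unit machines, where q is chosen to make all counts below integers. Let $q_k=q|I_k|/2$, which is at least q. For each phase k and word x, add a *cell* (k, x) of $q_k/\kappa$ unit machines. There are at most qm(d + 2) machines in all.

For an interval I of phase k, let $E_I$ consist of the groups in I and the cells (k, x) with x I-hot. These cells have at most $\beta q_k/(2D)$ machines in total.

**Domains and jobs.** Call each pair (k, t) of a phase and a word a *class*. Number the classes i = 1, …, τ, where $\tau=DA^d$. Put

$$\mu=Dm(d+2),\qquad N_i=2\chi(2\mu)^i.$$

A domain of class i = (k, t) is any set of at most $\mu N_i$ machines that is disjoint from $E_J$, for some phase-k interval J with $t\in S_J^d$. It has weight τ + i.

A job of class i has $N_i$ unit tasks, failure bound $\lfloor(1/2+\varepsilon)N_i\rfloor$, and budget τ + i. This budget buys only one domain, whose class is at most i. In phase k, with $I=I_k$, release jobs of total volume $2q_k$, divided equally among the classes (k, t) with $t\in S_I^d$.

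**Feasibility.** A job of class i = (k, t) puts half of its tasks in $I_k\setminus I_{k+1}$. It spreads the other half evenly over the cells (k, x) with x ∈ X(t, I). By (i), all jobs fit with at most one task per machine.

A domain of a lower class destroys at most $\mu N_{i-1}=N_i/2$ of the job's tasks. A class-i domain disjoint from $E_I$ spares the first half. A class-i domain disjoint from $E_J$, with J ≠ I and $t\in S_J^d$, spares a 1 − ε fraction of the second half, by (ii). So the placement is valid.

**The online load.** Suppose the final load is D-bounded. Jobs that get more than μ times their requested number of tasks have total volume at most Dqm(d + 2)/μ = q. So the other jobs of phase k have volume at least $q_k$.

For each of these jobs, the machines it uses outside $E_I$ form a domain of its own class. Together they must therefore put at least $\beta q_k$ tasks in $E_I$. The cells of $E_I$ hold at most $\beta q_k/2$ tasks, so at least βq|I|/4 tasks lie in the groups of I. Lemma 1 gives augmentation Ω(D).

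Finally, $\log N_\tau=2^{O(\log^2D)}$, so we can take $D=2^{\Omega(\sqrt{\log\log N})}$. □

## 3. CHAINPACK: The Reserve-or-Confine algorithm

We now prove Theorem 5. Section 3.1 sets up two tools and Section 3.2 describes the preprocessing. Section 3.3 gives the online algorithm, whose analysis is completed in Section 3.4.

### 3.1 Full nodes and the placement oracle

A node v is *full* under y if $y(v)\ge C_v$. Let Z(y) be the union of the full nodes. This set can only grow as y grows.

**Lemma 2.** *If x is ρ-bounded, then $x(Z(y))\le\rho|y|$. Moreover, $x(v\cap Z(y))\le\rho\,y(v)$ for every node $v\not\subseteq Z(y)$.*

PROOF. The maximal full nodes partition Z(y), and each such node u satisfies $x(u)\le\rho C_u\le\rho y(u)$. Summing gives the first claim. If $v\not\subseteq Z(y)$, every maximal full node that meets v lies inside v. Summing over those nodes gives the second claim. □

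To allow approximation, let $\mathcal S^+_{c,\ell}\supseteq\mathcal S_{c,\ell}$ be families that are again nested in ℓ, with $s_cP$ 1-bounded for each member P. The oracle FIND(c, ℓ, U, k) either returns a placement in $\mathcal S^+_{c,\ell}$ with exactly k tasks, all in U, or fails. It may fail only if $\mathcal S_{c,\ell}$ has no such placement.

Our algorithm outputs members of $\mathcal S^+_{c,\ell}$. Theorem 5 is the case $\mathcal S^+=\mathcal S$.

### 3.2 Preprocessing: Reserves and witnesses

The *scales* are consecutive powers of two. The smallest is less than $\min_iC_i/(4T)$ and the largest exceeds $4\sum_iC_i$, where i ranges over machines. We process all pairs (c, σ) of a chain and a scale in nondecreasing order of σ. We maintain a reserved load y, initially zero.

**A trial.** For the pair (c, σ), put $a=\min\{s_c,\sigma/N_c\}$. A trial at level ℓ works on a copy y′ of y, and repeats the following $\lceil\sigma/(aN_c)\rceil$ times.

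1. Call FIND for $\lceil N_c/2\rceil$ tasks at level ℓ, on the machines outside Z(y′).
2. If the call fails, the trial fails with *witness* y′.
3. Otherwise record the answer P as a *slot*, and add aP to y′.

A trial adds total load at most $\sigma+aN_c\le2\sigma$. A successful trial adds at least σ/2.

**Choosing a threshold.** By convention, level 0 fails with witness zero, and level B + 1 succeeds with no slots. Binary search finds a level t(c, σ) whose trial fails while the trial at the next level succeeds. This does not require the outcomes to be monotone.

Let $h_{c,\sigma}$ be the witness of the failed trial. The slots of the successful trial form the *reserve* (c, σ), and we replace y by that trial's y′.

**Lemma 3.** *The reserved load is 2-bounded, and $|h_{c,\sigma}|\le4T\sigma$. Moreover:*

1. *If ℓ > t(c, σ), all slots of reserve (c, σ) lie in $\mathcal S^+_{c,\ell}$.*
2. *If ℓ ≤ t(c, σ), every $P\in\mathcal S_{c,\ell}$ with $N_c$ tasks has more than $N_c/2$ tasks in $Z(h_{c,\sigma})$.*

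PROOF. A node receives load only while it is not full, and each addition is 1-bounded. So y′ is always 2-bounded. At scale σ we have $|y'|\le T\sum_{\sigma'\le\sigma}2\sigma'\le4T\sigma$.

Item 1 follows from nesting. If item 2 failed for P, then P would have at least $\lceil N_c/2\rceil$ tasks outside $Z(h_{c,\sigma})$. Keeping exactly that many of them gives a member of $\mathcal S_{c,t(c,\sigma)}$. This contradicts the failure of FIND. □

**The scale of a request.** For a request j = (c, ℓ, s), let $\sigma_j$ be the smallest scale with ℓ ≤ t(c, σ). Such a scale exists: at the largest scale a successful trial would add more than $2\sum_iC_i$, so t = B there.

In a feasible sequence, $\sigma_j$ is not the smallest scale, because there $Z(h_{c,\sigma})$ is empty and item 2 would be violated. Hence item 2 applies to j at scale $\sigma_j$, and item 1 applies at scale $\sigma_j/2$.

**Using a reserve.** A slot is *open* while the sizes of its requests sum to less than a. A request sent to a reserve takes the placement of an open slot.

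**Lemma 4.** *Suppose that each reserve (c, σ) is sent only chain-c requests of level above t(c, σ), of total volume at most σ. Then each request has size at most a and finds an open slot. The total load of the requests in all reserves is 4-bounded.*

PROOF. The sizes sent to (c, σ) sum to at most $\sigma/N_c$, and each is at most $s_c$. So each is at most a. Before a request is added, the sum is less than $\sigma/N_c$, which is at most a times the number of slots. Hence some slot is open. Each slot holds total size at most 2a, so the load is at most 2y. □

### 3.3 The online algorithm

Let Γ be the smallest power of two that is at least 64T²/γ. Put R = 2 log Γ and K = 4/γ.

**Bands.** For an integer k, *band* k consists of the scales in $[\Gamma^k,\Gamma^{k+1})$ and the requests j whose scale $\sigma_j$ lies there. Let $h_k$ be the sum of the witnesses $h_{c,\sigma}$ over all chains and all scales in band k. Define

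$$g_k=\sum_{k'\le k}h_{k'},\qquad U_k=Z(h_k)\setminus Z(g_{k-2}).$$

Thus $U_k$ contains the regions to which band k is confined, except for machines needed by much smaller scales. Lemma 3 gives

$$|h_k|\le|g_k|\le4T^2\Gamma^{k+1}.\tag{1}$$

Each band is run separately. Band k has layers 1, …, R and an overflow layer R + 1. A departed request stays in its layer as a *ghost*, and keeps its space until a rebuild discards it. Let $y_r$ be the load of layer r, and let $G_r$ be the total volume in layers r, …, R + 1. Both include ghosts.

**Arrivals.** For a request j = (c, ℓ, s) of band k, call

$$\text{FIND}\big(c,\ \ell,\ U_k\setminus Z(y_r/K),\ \lceil(1/2-\gamma)N_c\rceil\big)$$

for r = 1, …, R in turn. Put j in the first layer where the call succeeds, using the returned placement. If all calls fail, put j in layer R + 1 and send it to reserve $(c,\sigma_j/2)$.

**Departures.** Mark the request as a ghost. If ghosts now make up more than half of some $G_r$, take the smallest such r and *rebuild* as follows.

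1. Empty layers r, …, R + 1, free their slots, and discard their ghosts.
2. Reinsert their active requests one at a time by the arrival rule, starting at layer r.

A rebuild leaves no ghosts in layer r or above. For r′ < r, it only removes ghosts from $G_{r'}$. So after every event, active requests make up at least half of each $G_r$.

The analysis rests on two lemmas, which we prove in Section 3.4.

**Lemma 5.** *After every event of a feasible sequence, band k has $G_{R+1}\le\Gamma^k/2$.*

**Lemma 6.** *The combined load of layers 1, …, R over all bands is 3R(K + 1)-bounded.*

**Proof of Theorem 5:** Reserve (c, σ) is sent only requests with $\sigma_j=2\sigma$. They all lie in one band k, and $\sigma\ge\Gamma^k/2$. By Lemma 5, their volume, including ghosts, is at most σ after each event. The same bound holds during a rebuild, since the overflow layer is emptied and then only grows. So Lemma 4 applies between consecutive rebuilds.

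By Lemma 3, each request gets a placement in $\mathcal S^+_{c,\ell}$ with the required number of tasks. By Lemmas 4 and 6, the augmentation is at most

$$4+3R(K+1)=O(\gamma^{-1}\log(T/\gamma)).$$

A rebuild moves less volume than that of the ghosts it discards, and each ghost is discarded once. This proves the bound on migration. □

**Running time.** With n machines there are O(log(2nTΔ)) scales. Each pair (c, σ) needs O(log(2B)) trials. A trial can reuse an answer of FIND until a new node becomes full, and store the slots with multiplicities. It then makes at most one call per node, plus one. An insertion makes at most R calls. So the time and the number of calls are polynomial in T, 1/γ, log B, and the encoding length of the capacities and requests.

### 3.4 Proofs for Lemmas 5 and 6

**Proof of Lemma 5:** The choice of layers does not depend on the slots, so we may bound $G_{R+1}$ before assigning slots. Let $P_j^*$ be offline placements for the requests that are active now. Their total load is 1-bounded.

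By Lemma 3, each active request of band k has more than half of $P_j^*$ in $Z(h_k)$. By Lemma 2, the active volume of the band is at most $2|h_k|$. Counting ghosts and using (1),

$$G_1\le16T^2\Gamma^{k+1}.\tag{2}$$

Fix r ≤ R and an active request j, of chain c, in a layer above r. The load $y_r$ decreases only in a rebuild that starts at layer r or below, and such a rebuild reinserts j. So FIND has failed for j at layer r, and $y_r$ has only grown since the most recent such failure. The families are closed under deleting tasks, so

$$P_j^*\big(U_k\setminus Z(y_r/K)\big)<(1/2-\gamma)N_c.$$

Since $P_j^*(Z(h_k))>N_c/2$, it follows that

$$P_j^*\big(Z(g_{k-2})\cup Z(y_r/K)\big)>\gamma N_c.$$

Multiply by the size of j and sum over all such requests. By Lemma 2, the active volume above layer r is at most $(|g_{k-2}|+|y_r|/K)/\gamma$. Also $|y_r|\le G_r$. Counting ghosts, and using (1) and K = 4/γ, we obtain

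$$G_{r+1}\le\frac{8T^2\Gamma^{k-1}}{\gamma}+\frac{G_r}{2}.$$

We iterate this inequality, and use (2) and $2^R=\Gamma^2$:

$$G_{R+1}\le\frac{16T^2\Gamma^{k-1}}{\gamma}+16T^2\Gamma^{k-1}\le\frac{32T^2}{\gamma}\,\Gamma^{k-1}\le\frac{\Gamma^k}{2}.\qquad\square$$

**Proof of Lemma 6:** A node v receives load in layer r only while $y_r(v)<KC_v$, and each addition is 1-bounded. Let $x_k$ be the total load of layers 1, …, R of band k. Then $x_k$ is supported on $U_k$ and is ρ-bounded, where ρ = R(K + 1).

Fix a node v. Let $k_0$ be the smallest k with $v\subseteq Z(g_k)$, or ∞ if there is none.

- For $k<k_0$ we have $v\not\subseteq Z(h_k)$, so Lemma 2 gives $x_k(v)\le\rho h_k(v)$. Also $g_k(v)<C_v$ for all these k. So these bands together contribute at most $\rho C_v$.
- Bands $k_0$ and $k_0+1$ contribute at most $\rho C_v$ each.
- For $k\ge k_0+2$, the set $U_k$ is disjoint from v.

The total is at most $3\rho C_v$. □

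## 4. Algorithms for ONLINEFAP

### 4.1 From jobs to chains

We round the task count, the failure bound and the task size. We cannot round the service level, since a small change in W or δ can change the loss arbitrarily. The level instead becomes the position within a chain.

**Proof of Theorem 1:** Let γ = ε/4. For each job j, define three rounded values.

- To get $\hat N_j$, round $N_j$ down to a power of 1 + γ and take the ceiling. Then $N_j/(1+\gamma)\le\hat N_j\le N_j$.
- To get $\hat F_j$, round $F_j$ up to a power of 1 + γ and take the floor, leaving zero unchanged. Then $F_j\le\hat F_j\le(1+\gamma)F_j$.
- Let $\hat s_j$ be the smallest power of two that is at least $\max\{s_j,1/N\}$.

Feasibility implies $s_j\le\Delta$. So there are $T=O(\gamma^{-2}\log^3(4N\Delta))$ possible triples $c=(\hat N,\hat F,\hat s)$. Each defines a chain with $N_c=\hat N$, $s_c=\hat s$, and

$$\mathcal S_{c,\ell}=\{P:\ \mathrm{loss}_\ell(P)\le\hat F\ \text{ and }\ \hat sP\text{ is 2-bounded}\}.$$

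By Definition 1, these families are nested and closed under deleting tasks. We run Theorem 5 with all capacities doubled. Job j becomes the request $(c_j,\ell_j,s_j)$, where $c_j$ is its triple.

The request sequence is feasible. To see this, delete tasks from $P_j^*$ until $\hat N_j$ remain, and call the result P. Its loss is at most $\hat F_j$. If $s_j\ge1/N$, then $\hat s_j\le2s_j$. Otherwise $|\hat s_jP|\le2$. In both cases $\hat s_jP$ is 2-bounded.

Theorem 5 has augmentation O(log log(4NΔ)) here. It gives job j a placement $P_j$ with

$$(1/2-3\gamma/2)N_j\le|P_j|\le N_j,\qquad\mathrm{loss}_{\ell_j}(P_j)\le(1+\gamma)F_j.\tag{3}$$

For part (a), note that $|P_j|\ge N_j/3$. Use any placement $Q_j\le3P_j$ with exactly $N_j$ tasks. Its loss is at most $3(1+\gamma)F_j\le(3+\varepsilon)F_j$.

For part (b), the assumption $F_j\le(1/2-\varepsilon)N_j$ and (3) give

$$|P_j|-\mathrm{loss}_{\ell_j}(P_j)\ge(\varepsilon-2\gamma)N_j=\varepsilon N_j/2.$$

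Use $Q_j=\lceil2/\varepsilon\rceil P_j$. By Definition 1, at least $N_j$ of its tasks survive.

In both parts the load grows by a constant factor. The volumes of a job and its request differ by a factor of at most 1 + γ, which gives the bound on migration. □

### 4.2 Polynomial-time implementations

For the chains above, FIND(c, ℓ, U, k) is exactly the single-job problem. It asks for k tasks with failure bound $\hat F$, under node capacities $\lfloor2C_v/\hat s\rfloor$, with capacity zero on machines outside U. The rounding for adversarial hierarchies in [12] applies to oblivious adversaries, so we supply a simple oracle for that case.

**Lemma 7.** *Given a hierarchy with integer capacities, a budget W, and integers k and F, a polynomial-time algorithm either places k tasks with loss at most 3F, or correctly reports that loss at most F is impossible.*

PROOF. Under capacities on a tree, every maximal placement has maximum size, since the constraints define a laminar matroid. Fail if k tasks do not fit at all.

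Give each node v of weight $w_v\le W$ the additional capacity constraint $\lfloor2Fw_v/W\rfloor$. Greedily place as many tasks as possible, up to k. Fail if fewer than k − F are placed. Otherwise add the remaining tasks under the original capacities. An attack destroys at most 2F tasks of the first stage, and the second stage has at most F tasks.

It remains to show that the algorithm succeeds if some placement P of k tasks has loss at most F. Call v *excessive* if $w_v\le W$ and $P(v)>2Fw_v/W$. The maximal excessive nodes are disjoint.

If their total weight exceeded W, some subfamily would have weight in [W/2, W]: take one node of weight at least W/2 if there is one, and otherwise add nodes until W/2 is reached. That subfamily would hold more than F tasks, a contradiction. So the adversary can afford all the maximal excessive nodes, and they hold at most F tasks. Deleting those tasks leaves at least k − F tasks that obey the additional constraints. □

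**Proof of Theorem 2:** The running time was bounded in Section 3.3. For an approximate oracle, define $\mathcal S^+_{c,\ell}$ with $\alpha\hat F$ in place of $\hat F$. Then (3) holds with $\alpha F_j$, and the rest of Section 4.1 is unchanged.

Item 1 uses [12, Theorem 4 and Section 3.2]. For fixed ε, that algorithm either certifies that loss F is impossible on a single level, or finds a placement with loss at most (1 + ε)F. Item 2 uses Lemma 7.

Item 3 uses [12, Theorem 6]. For fixed L and ε, it finds in polynomial time a placement that loses at most (L + ε)F tasks with probability at least OPT − ε. Here OPT is the best achievable probability of losing at most F tasks. We compute the loss distribution of the returned placement by convolution up the tree, in time polynomial in N and the input size. We accept it if the loss exceeds $(L+\varepsilon)\hat F$ with probability at most δ + ε, and we use this condition to define $\mathcal S^+_{c,\ell}$. A rejection implies OPT < 1 − δ, as FIND requires. □

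### 4.3 Restricted assignment

Theorem 5 also gives a result for classical load balancing without departures. Suppose each job must run on one machine from an eligible set, and has the same size on all of them. Suppose also that the eligible sets come from a known family that is the union of T ≥ 2 chains under inclusion.

Take $N_c=1$ and γ = 1/4, and set every $s_c$ and every machine capacity to a guess of the optimal makespan. A placement with at least $N_c/4$ tasks now places the whole job. Double the guess and start afresh whenever a job exceeds the guess, or overflows and has no open slot of sufficient size. This happens only when the guess is too small. The load bounds hold until then, because Lemma 6 does not use feasibility.

The resulting algorithm is O(log T)-competitive for any number of machines. This is tight. For T a power of two, the dyadic intervals on T machines form T chains, and the halving adversary of [4] gives Ω(log T).

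## 5. Conclusions and open problems

We have shown that jobs with different sizes and availability targets can be placed online with augmentation O(log log NΔ) in every failure model, after a constant-factor relaxation of the failure bound. The same bound holds with spare tasks and unrelaxed targets when each job tolerates losing at most a 1/2 − ε fraction of its tasks. Departures cost only a constant amount of migration per unit of volume. Both the augmentation and the fraction 1/2 are best possible.

The smallest relaxation factor that permits this augmentation in every failure model lies between 2 and 3, and we do not know its value. The proof of Theorem 4 uses overlapping domains, so hierarchies may allow a factor 1 + ε, or exact targets for jobs that tolerate the loss of a majority. It also remains to determine the optimal augmentation for such jobs in general models.

## 6. References

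[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44:486–504, 1997.

[2] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts. Competitive routing of virtual circuits with unknown duration. *Journal of Computer and System Sciences*, 62, 2001.

[3] Y. Azar, A. Broder, and A. Karlin. On-line load balancing. *Theoretical Computer Science*, 130:73–84, 1994.

[4] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 18:221–237, 1995.

[5] A. Bar-Noy, A. Freund, and J. Naor. On-line load balancing in a hierarchical server topology. *SIAM Journal on Computing*, 31, 2001.

[6] P. Bodík, I. Menache, M. Chowdhury, P. Mani, D. A. Maltz, and I. Stoica. Surviving failures in bandwidth-constrained datacenters. In *SIGCOMM*, 2012.

[7] C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, and R. Servedio. A polynomial-time approximation scheme for fault-tolerant distributed storage. In *SODA*, 2014.

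[8] M. Eliáš, H. Kaplan, Y. Mansour, and S. Moran. Learning-augmented algorithms with explicit predictors. arXiv:2403.07413, 2024.

[9] A. Goel, M. Kapralov, and S. Khanna. On the communication and streaming complexity of maximum bipartite matching. In *SODA*, 2012.

[10] A. Gupta, A. Kumar, and C. Stein. Maintaining assignments online: Matching, scheduling, and flows. In *SODA*, 2014.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[12] M. Korupolu and R. Rajaraman. Robust and probabilistic failure-aware placement. In *SPAA*, 2016.

[13] R. Krishnaswamy, S. Li, and V. Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. arXiv:2211.16216, 2022.

[14] D. Leong, A. G. Dimakis, and T. Ho. Distributed storage allocations. *IEEE Transactions on Information Theory*, 58, 2012.

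[15] K. A. Mills, R. Chandrasekaran, and N. Mittal. Algorithms for optimal replica placement under correlated failure in hierarchical failure domains. arXiv:1701.01539, 2017.

[16] J. Westbrook. Load balancing for response time. *Journal of Algorithms*, 35, 2000.
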